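# Fitting a function to ensemble averages at arbitrarily many sampling times

Claude

*Autonomous unpublished manuscript*

### Abstract

Parameters such as diffusion constants are routinely obtained by averaging an observable over $M$ trajectories and fitting a curve to the averages at $N$ sampling times. Fogelmark, Lomholt, Irbäck and Ambjörnsson derived an error formula for such fits (WLS-ICE) to leading order in $1/M$, with $N$ and the weights held fixed. We prove a finite-sample version whose constants do not depend on $N$. It covers nonlinear fit functions and weights estimated from the fitted data, and assumes neither stationarity nor mixing. Our bounds on the estimated error and on the normal approximation have the optimal order. The formula gives the correct spread, but around a displaced centre, and we determine exactly when this displacement invalidates the confidence intervals. A leave-one-out modification removes it completely. For the amplitude of the mean square displacement of any centred Gaussian process, the modified intervals have coverage error at most $C/\sqrt M$, whatever the number and position of the sampling times.

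## Introduction

Many experiments and simulations produce independent trajectories, each recorded at many times. Averages over the trajectories are correlated in time, and a least squares fit that ignores this can report errors that are far too small. Fogelmark et al. [1] proposed to keep the usual inverse variance weights and to use the full sample covariance matrix only in the error estimate. They called the procedure weighted least squares including correlation in error estimation (WLS-ICE).

Their derivation linearizes the fit for fixed $N$, treats the weights as nonrandom, and gives no bound on the remainder. The method is most needed, however, when $N$ is comparable to $M$ or much larger, so that the sample covariance matrix cannot be inverted reliably. In that regime $N$ weights are estimated from the data being fitted, and some of them can be very inaccurate. The support for the error formula there is numerical.

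For fixed $N$, the formula is a sandwich estimator, with a classical asymptotic theory [2,3]. General bounds for smooth statistics [4,5] give normal approximation at rate $M^{-1/2}$. Their constants compare the fluctuations of the whole data vector with those of the linear term, and so deteriorate when averaging over time makes the latter small. Estimated weights are also known to cause bias for skewed data. Carroll and Cline [6] showed this for independent sampling points with a fixed number of replicates, and Altonji and Segal [7] studied it in moment fitting. Known remedies include sample splitting [7], leave-one-out weights [8], and, for a growing number of moments, cross-fitting with a weight matrix estimated under sparsity conditions [9]. We know of no earlier finite-sample result that allows unrestricted $N$, general temporal dependence and weights taken from the fitted data.

In this article we prove such a result. The main tool is a measure of temporal dependence that does not increase when one trajectory is replaced by an ensemble, in the spirit of Witsenhausen's theorem on maximal correlation [10]. It shows that averaging over time reduces every random error caused by the weights. One deterministic offset remains. We compute it, obtain a necessary and sufficient condition for valid intervals, and remove it by applying the leave-one-out idea of [8] at each sampling time.

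The scope is restricted in two ways. The fit function is assumed to describe the true mean, and the constants depend on the number of parameters. We also require more moments and derivatives than the fixed-$N$ limit theorem does, and have not tried to minimize their number.

## Methods

### The two fitting procedures

Let $y^{(1)},\dots,y^{(M)}\in\mathbb R^N$ be independent copies of a trajectory $y$ with mean $f(\theta^*)$ and covariance matrix $Q^*$. The matrix may be singular, but $Q^*_{ii}>0$. Write $\bar y$ for the sample mean and $\bar Q$ for the unbiased sample covariance. The estimate $\hat\theta$ is a measurable minimizer over $\Theta\subset\mathbb R^K$ of

$$\chi^2(\theta)=\sum_i R_{ii}\,(f_i(\theta)-\tilde y_i)^2 . \tag{1}$$

Let $R$ be the diagonal matrix of weights. Let $J$ be the Jacobian of $f$ and $\hat h$ the Hessian of $\chi^2$, both at $\hat\theta$. The error formula of [1] is

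$$\hat\Delta=\frac4M\,\hat h^{-1}J^TR\,\bar Q\,R\,J\,\hat h^{-1}. \tag{2}$$

The *standard procedure*, used in [1], takes $\tilde y_i=\bar y_i$ and $R_{ii}=1/\bar Q_{ii}$, up to an irrelevant common factor. The *leave-one-out procedure* takes

$$R_{ii}=\frac1M\sum_m\frac1{\bar Q_{ii}^{(-m)}},\qquad \tilde y_i=\frac1{MR_{ii}}\sum_m\frac{y_i^{(m)}}{\bar Q_{ii}^{(-m)}}, \tag{3}$$

where $\bar Q_{ii}^{(-m)}$ is the sample variance without trajectory $m$. Equation (3) costs $O(NM)$ operations. Each procedure needs one minimization, and both use equation (2).

### Assumptions

Square brackets denote the average over sampling times, $[x]=N^{-1}\sum_i x_i$. Put

$$\varepsilon_i=\frac{y_i-f_i(\theta^*)}{\sqrt{Q^*_{ii}}},\qquad g_i(\theta)=\frac{f_i(\theta)-f_i(\theta^*)}{\sqrt{Q^*_{ii}}},\qquad \gamma_i=\mathbb E\varepsilon_i^3 .$$

We write $|\cdot|$ for Euclidean and Hilbert norms, and $\|F\|_p=(\mathbb E|F|^p)^{1/p}$. The following are assumed for some $L\ge1$.

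**(A1)** The set $\Theta$ is compact and convex, has diameter at most $L$, and contains the ball of radius $1/L$ about $\theta^*$. Each $g_i$ is of class $C^{K+4}$, with derivatives of orders $0,\dots,K+4$ bounded by a number $G_i\ge1$. Moreover $[G^2]\le L$, and $[g(\theta)^2]\ge|\theta-\theta^*|^2/L$ on $\Theta$.

**(A2)** For each $i$, $\mathbb E|\varepsilon_i|^{24}\le L$, and $\mathbb P(|\varepsilon_i-x|\le t)\le Lt^{1/L}$ for all real $x$ and all $t>0$.

Neither assumption involves the dependence between different times. The last condition keeps the weights finite. Section B explains how to drop it when $N$ is subexponential in $M$.

### The effective number of sampling times

Define

$$\tau=\sup_h\frac{\|[G^2h]\|_2}{[G^2]},\qquad N_{\rm eff}=\tau^{-2}. \tag{4}$$

The supremum is over functions $h_i=h_i(y_i)$ with values in a common separable Hilbert space, such that $\mathbb Eh_i=0$ and $\|h_i\|_2\le1$. Always $1\le N_{\rm eff}\le N$. If the $G_i$ are equal, $\tau^2$ is at most the average over $i,j$ of the maximal correlation between $y_i$ and $y_j$. Independent times then give $N_{\rm eff}=N$.

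Fix a unit vector $c$, which selects the parameter combination of interest. Let $H_0=[\nabla g(\theta^*)\nabla g(\theta^*)^T]$ and

$$a_i=c^TH_0^{-1}\nabla g_i(\theta^*),\qquad \psi=[a\varepsilon],\qquad \sigma=\|\psi\|_2 .$$

Thus $\sigma^2/M$ is the leading-order variance found in [1]. We assume $\sigma>0$ and set

$$\kappa=\frac{\|\psi\|_6}{\sigma},\qquad r=\frac{\tau}{\sigma\sqrt M}. \tag{5}$$

Finally, let $\theta_M$ minimize the expected cost $\mathbb E\chi^2(\theta)$. It depends only on the distributions at single times. Its offset in units of the standard error is

$$b=\sqrt M\,c^T(\theta_M-\theta^*)/\sigma .$$

## Results

Below, $C$ denotes constants that depend only on $K$ and $L$, and $\Phi$ is the standard normal distribution function. Write $\hat\Delta_c=c^T\hat\Delta c$. Studentized ratios are set to zero when undefined. Proofs are given in the Supplementary Methods.

Our first result shows that equation (2) measures the spread of the fit for every $N$, with a relative error controlled by $r$.

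**Theorem 1.** *Assume (A1), (A2) and $M\ge C$. For either procedure and every $N$, the point $\theta_M$ is unique, and*

$$\left|\frac{\sqrt{M\operatorname{Var}(c^T\hat\theta)}}{\sigma}-1\right|\le Cr,\qquad \left|\frac{\sqrt M\,\|c^T(\hat\theta-\theta^*)\|_2}{\sigma}-\sqrt{1+b^2}\right|\le Cr. \tag{6}$$

*There is an event $\mathcal E$ of probability at least $1-CM^{-2}$ on which $\hat h$ is invertible, and*

$$\left\|\left(\frac{\sqrt{M\hat\Delta_c}}{\sigma}-1\right)1_{\mathcal E}\right\|_2\le C\kappa^2r. \tag{7}$$

*Furthermore,*

$$\sup_x\left|\mathbb P\left(\frac{c^T(\hat\theta-\theta_M)}{\hat\Delta_c^{1/2}}\le x\right)-\Phi(x)\right|\le C\kappa^4r. \tag{8}$$

If $\tau/\sigma$ and $\kappa$ are bounded, all these errors are $O(M^{-1/2})$, however small $\sigma$ is. Since $\tau\le1$ and $\|\psi\|_6\le C$, the same rate holds under arbitrary temporal dependence whenever $\sigma$ is bounded below.

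Nonrandom weight matrices $R$, diagonal or not, are covered as well. Replace $y$ and $f$ by $R^{1/2}y$ and $R^{1/2}f$, give the average $[\cdot]$ coefficients proportional to the new variances, and impose (A1) and (A2) in these coordinates. The proofs then apply with $w=1$ and $u=\bar\varepsilon$ in Section B, and $\theta_M=\theta^*$.

In [1], equation (2) is an estimate of the mean square deviation from $\theta^*$. By (6) and (7), it misses a factor $1+b^2$. The next result locates the offset and gives its effect on confidence intervals.

**Theorem 2.** *Under the assumptions of Theorem 1, the leave-one-out procedure has $\theta_M=\theta^*$, and hence $b=0$. The standard procedure has*

$$b=-\frac{[a\gamma]+O(M^{-1/2})}{\sigma\sqrt M}, \tag{9}$$

*and $b=0$ if each $\varepsilon_i$ is symmetric. For both procedures,*

$$\sup_x\left|\mathbb P\left(\frac{c^T(\hat\theta-\theta^*)}{\hat\Delta_c^{1/2}}\le x\right)-\Phi(x-b)\right|\le C\kappa^4(1+|b|)\,r. \tag{10}$$

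*Consider any sequence of models with fixed $K,L$ and $\kappa^4r\to0$, and fix $z>0$. The coverage of the interval $c^T\hat\theta\pm z\hat\Delta_c^{1/2}$ tends to its nominal value if and only if $b\to0$. It tends to zero if $|b|\to\infty$.*

Suppose, for example, that $\tau/\sigma$ and $\kappa$ are bounded and that the averaged skewness $[a\gamma]$ stays away from zero. As $M\to\infty$, **the standard intervals are valid if and only if $N_{\rm eff}=o(M)$, while the leave-one-out intervals are valid with no restriction on $N$ or $N_{\rm eff}$.**

The dependence on $r$ in (7) and (8) cannot be improved.

**Theorem 3.** *There is an absolute constant $c_0>0$ with the following property. For each sufficiently small $t>0$ there is a sequence of models with $M\to\infty$, $N=3$, $K=1$, absolutely bounded $L$ and $\kappa$, and $2t\le\lim r\le4t$, such that for both procedures:*

1. *the left side of (8) has lower limit at least $c_0t$;*
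2. *$\sqrt{M\hat\Delta_c}/\sigma$ converges in law to a variable with standard deviation at least $c_0t$.*

We now turn to prototype systems, for which the assumptions are checked in Section G. Let $x$ be any centred real Gaussian process with $\mathbb Ex(T_i)^2=\theta^*v_i$, where the $v_i>0$ are known. Fit $f_i=\theta v_i$ to the observable $y_i=x(T_i)^2$. If $\rho_{ij}$ is the correlation of $x(T_i)$ and $x(T_j)$, then

$$N_{\rm eff}=\frac{N^2}{\sum_{i,j}\rho_{ij}^2},\qquad r=\frac1{\sqrt{2M}},\qquad b=-\sqrt{\frac{8N_{\rm eff}}M}\,\bigl(1+O(M^{-1/2})\bigr). \tag{11}$$

Here $\theta$ is measured in units of $\theta^*$, and $b$ refers to the standard procedure. The numbers $L$ and $\kappa$ are bounded by absolute constants. The leave-one-out intervals therefore have coverage error at most $C/\sqrt M$ for every such process and every choice of sampling times. Table 1 shows the behaviour of the standard intervals.

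| Process and sampling | $N_{\rm eff}$ | Standard intervals valid as $M\to\infty$ |
|---|---|---|
| Brownian motion, $T_i=i$ | $2N/(N+1)$ | for all $N$ |
| Brownian motion, $T_i=2^i$ | $\sim N/3$ | if and only if $N=o(M)$ |
| Stationary Ornstein–Uhlenbeck process, fixed correlation $\rho$ between neighbouring times | $\sim N(1-\rho^2)/(1+\rho^2)$ | if and only if $N=o(M)$ |

**Table 1. Amplitude fits for Gaussian processes.** The first row accounts for the good performance reported for Brownian motion in [1]. If $N_{\rm eff}/M\to1/2$, the coverage of the standard 95% interval tends to about 48%.

A nonlinear example is the fit of $\theta_1T^{\theta_2}$ to squared fractional Brownian motion at the times $T_i=i/N$. Let $\Theta$ be a fixed rectangle about $\theta^*$ on which $\theta_1>0$ and $|\theta_2-\theta_2^*|\le1/4$. Then both procedures have coverage error $O(M^{-1/2})$, uniformly over all $N\ge2$.

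## Discussion, conclusion and outlook

The number of sampling times does not by itself limit the accuracy of the WLS-ICE formula. For bounded $\kappa$, two other quantities do. The ratio $r$ compares the random effect of estimating the weights with the statistical error of the fit. The offset $b$ does the same for the systematic effect. Long records of a skewed observable with short memory have small $r$ and large $b$, so the error bars have the right width but the wrong centre. Equation (3) corrects the centre without changing the leading-order variance.

It would be useful to extend the bounds to a growing number of parameters and to fit functions that only approximate the mean. In the latter case, fluctuations of the weights enter at leading order and equation (2) itself must be changed.

## Supplementary Methods

We write $A\lesssim B$ for $A\le CB$, and take $M\ge C$ throughout. A prime denotes the value of a statistic after trajectory 1 has been replaced by an independent copy, and $DF=F-F'$. Thus $\mathbb E\,DF=0$. Radial projection onto a ball in a Hilbert space is 1-Lipschitz, and we use it to truncate random vectors.

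### A. Averaging over sampling times

**Lemma 1.** *Let $n\ge1$, and let $F_i$ be a function of $(y_i^{(1)},\dots,y_i^{(n)})$ with values in a common separable Hilbert space. If $\|F_i-\mathbb EF_i\|_2\le G_i^2\delta$ for all $i$, then*

$$\|[F]-\mathbb E[F]\|_2\le L\tau\delta .$$

*Proof.* Reveal the trajectories one at a time, and let $d_{i,m}$ be the martingale differences of $F_i$. Since the trajectories are independent, $d_{i,m}$ is a function of $y_i^{(1)},\dots,y_i^{(m)}$ only. Define

$$h_i(x)=\bigl(d_{i,m}(y_i^{(1)},\dots,y_i^{(m-1)},x)\bigr)_{m=1}^n .$$

We regard $h_i(x)$ as an element of the Hilbert space of $n$-tuples of square-integrable functions of the trajectories. Evaluate $h_i$ at the coordinate $y_i$ of a fresh trajectory. Then $\mathbb Eh_i=0$, and orthogonality of martingale differences gives

$$\|h_i\|_2^2=\sum_m\|d_{i,m}\|_2^2=\|F_i-\mathbb EF_i\|_2^2,$$

$$\|[h]\|_2^2=\sum_m\|[d_{\cdot,m}]\|_2^2=\|[F]-\mathbb E[F]\|_2^2 .$$

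Apply definition (4) to $h_i/(G_i^2\delta)$. ∎

We use the lemma with $n=1$, with $n=M$, and, for differences $DF_i$, with $n=M+1$. Assumption (A1) gives $H_0\succeq I/L$, so $|a_i|\lesssim G_i$. Hence $\sigma\lesssim\tau$, that is,

$$M^{-1/2}\lesssim r. \tag{S1}$$

### B. Statistics at a single sampling time

Fix $i$ and omit it from the notation. Let $s^2$ be the sample variance of $\varepsilon^{(1)},\dots,\varepsilon^{(M)}$, and let $s_m^2$ be the same quantity without $\varepsilon^{(m)}$. Define

$$(w,u)=(s^{-2},\,s^{-2}\bar\varepsilon)\qquad\text{or}\qquad (w,u)=\frac1M\sum_m(s_m^{-2},\,s_m^{-2}\varepsilon^{(m)})$$

for the standard and leave-one-out procedures, respectively. Define two vectors in $\mathbb R^M$ by

$$e=\frac{(\varepsilon^{(m)}-\bar\varepsilon)_{m=1}^M}{\sqrt{M-1}},\qquad U=we .$$

Their coordinates are exchangeable and sum to zero, so $\mathbb Ee=\mathbb EU=0$.

**Lemma 2.** *For both procedures,*

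$$\|w-1\|_8+\|u\|_6\lesssim M^{-1/2},\qquad \|Dw\|_8+\|Du\|_2\lesssim M^{-1}, \tag{S2}$$

$$\|w-1+(\overline{\varepsilon^2}-1)\|_2+\|u-\bar\varepsilon\|_2\lesssim M^{-1},\qquad \|D(u-\bar\varepsilon)\|_2\lesssim M^{-3/2}, \tag{S3}$$

$$\|U\|_6\lesssim1,\qquad \|DU\|_6+\|U-e\|_2+\bigl\||U|-1\bigr\|_2\lesssim M^{-1/2},\qquad \|D(U-e)\|_2\lesssim M^{-1}. \tag{S4}$$

*For the leave-one-out procedure, $\mathbb Eu=0$. For the standard procedure, $\mathbb Eu=-\gamma/M+O(M^{-3/2})$, and $\mathbb Eu=0$ if $\varepsilon$ is symmetric.*

*Proof.* We first bound negative moments. Put $\eta_j=(\varepsilon^{(2j)}-\varepsilon^{(2j-1)})^2$, so that

$$s^2\ge\frac1{2(M-1)}\sum_{j\le M/2}\eta_j .$$

By (A2), a sum of $k$ of the $\eta_j$ is at most $t$ with probability at most $L^kt^{k/(2L)}$. It therefore has a bounded negative moment of order $p$ when $k>2Lp$. Group the $\eta_j$ into blocks of this size and apply Jensen's inequality to the average of the block sums. This bounds $\|s^{-2}\|_p$, and likewise $\|s_m^{-2}\|_p$, for each fixed $p$.

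The Marcinkiewicz–Zygmund inequality gives

$$\|\bar\varepsilon\|_{24}+\|s^2-1\|_{12}\lesssim M^{-1/2},\qquad \|s^2-\overline{\varepsilon^2}\|_{12}\lesssim M^{-1}.$$

The deletion identity

$$s^2-s_m^2=\frac1{M-2}\left(\frac M{M-1}(\varepsilon^{(m)}-\bar\varepsilon)^2-s^2\right) \tag{S5}$$

gives $\|s^2-s_m^2\|_{12}\lesssim M^{-1}$. By Hölder's inequality, any two of $w$, $s^{-2}$ and $s_m^{-2}$ differ by $O(M^{-1})$ in $L^8$. The assertions about $w$ now follow from $Ds_1^2=0$ and the identities

$$s^{-2}-1=-(s^2-1)s^{-2}=-(s^2-1)+(s^2-1)^2s^{-2}.$$

Next write $u=w\bar\varepsilon+\Gamma$. For the standard procedure $\Gamma=0$. For the leave-one-out procedure,

$$\Gamma=\frac1M\sum_m(s_m^{-2}-s^{-2})(\varepsilon^{(m)}-\bar\varepsilon),$$

so $\|\Gamma\|_6\lesssim M^{-1}$. By (S5), the variable $M(s_m^{-2}-s^{-2})$ differs from $(\varepsilon^{(m)})^2-1$ by $O(M^{-1/2})$ in $L^4$. Hence $M\Gamma$ differs from the sample mean of $\varepsilon^3-\varepsilon$ by $O(M^{-1/2})$ in $L^2$, and

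$$\|\Gamma-\gamma/M\|_2\lesssim M^{-3/2}. \tag{S6}$$

In particular, $\|D\Gamma\|_2\lesssim M^{-3/2}$. The bounds on $u$ follow from

$$u-\bar\varepsilon=(w-1)\bar\varepsilon+\Gamma,\qquad D(u-\bar\varepsilon)=(Dw)\bar\varepsilon+(w'-1)D\bar\varepsilon+D\Gamma .$$

For (S4), use $|e|=s$, the bound $\|De\|_{24}\lesssim M^{-1/2}$, and the identity $D(U-e)=(Dw)e+(w'-1)De$.

Finally, $s_m^2$ is independent of $\varepsilon^{(m)}$, so the leave-one-out $u$ has mean zero. It differs from the standard $u$ by $(w-s^{-2})\bar\varepsilon+\Gamma$, which has mean $\gamma/M+O(M^{-3/2})$ by (S6). The standard $u$ is an odd function of the $\varepsilon^{(m)}$, which proves the symmetric case. ∎

**Observables with atoms.** Suppose only the moment condition in (A2) holds. Replace each inverse variance $1/t$ in $w$ and $u$ by $1/\max(t,1/2)$. This function is bounded and Lipschitz, with derivative $-1+O(|t-1|)$ almost everywhere. The expansions above therefore hold without negative moments, and so does Lemma 2.

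Hoeffding's inequality for U-statistics, applied to a truncation of the kernel $(\varepsilon^{(1)}-\varepsilon^{(2)})^2/2$, gives $\mathbb P(s^2<1/2)\le e^{-M/C}$. The same holds for $s_m^2$. Thus (8) and (10) hold for the original procedures with the additional term $CNMe^{-M/C}$, where $\theta_M$ is defined through the truncated weights.

### C. Parameter estimation

#### C.1 The expected cost function

Up to a term independent of $\theta$, we have $\chi^2=2N\mathcal L$, where

$$\mathcal L(\theta)=\left[\tfrac12wg(\theta)^2-ug(\theta)\right].$$

Write $\ell=\mathbb E\mathcal L$. By (S3), $\mathbb Ew_i-1$ and $\mathbb Eu_i$ are $O(M^{-1})$. Hence $\ell$ differs from $[g^2]/2$ by $O(M^{-1})$ in $C^3(\Theta)$.

By (A1), there is a ball $\mathcal B$ about $\theta^*$, with radius depending only on $K$ and $L$, on which $\nabla^2\ell\succeq I/(2L)$. Outside the interior of $\mathcal B$ we have $\ell\ge1/C$, whereas $\ell(\theta^*)=0$. So $\ell$ has a unique minimizer $\theta_M$, and

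$$\ell(\theta)-\ell(\theta_M)\ge|\theta-\theta_M|^2/C\qquad(\theta\in\Theta). \tag{S7}$$

Since $\nabla\ell(\theta^*)=-[\nabla g(\theta^*)\mathbb Eu]=O(M^{-1})$, strong convexity gives $|\theta_M-\theta^*|\lesssim M^{-1}$. Taylor's formula then gives

$$c^T(\theta_M-\theta^*)=[a\,\mathbb Eu]+O(M^{-2}).$$

If all $\mathbb Eu_i$ vanish, then $\theta_M=\theta^*$. Together with Lemma 2, this proves the statements about $b$ in Theorem 2.

#### C.2 Fluctuations of the cost function

Regard $\Xi=\mathcal L-\ell$ as an element of the Sobolev space $\mathcal H=H^{K+4}(\Theta)$, and put $\zeta=|\Xi|$. By (A1), $\Theta$ satisfies a uniform cone condition. The Sobolev embedding therefore bounds the $C^3$ norm by $C$ times the $\mathcal H$ norm.

Both $g_i$ and $g_i^2$ have $\mathcal H$ norm at most $CG_i^2$. Using (S2), with Lemma 1 for the first two bounds and the triangle inequality for the third, we obtain

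$$\|\zeta\|_2\lesssim\frac\tau{\sqrt M},\qquad \|D\Xi\|_2\lesssim\frac\tau M,\qquad \|\zeta\|_6\lesssim\frac1{\sqrt M}. \tag{S8}$$

Since $\tau$ may be arbitrarily small, we also need a bound on quadratic terms that retains this factor:

$$\|\min(\zeta,\zeta^2)\|_2\lesssim\tau/M. \tag{S9}$$

To prove it, let $h_i=-\frac12(\varepsilon_i^2-1)g_i^2-\varepsilon_ig_i\in\mathcal H$. Let $h_i^\circ$ be $h_i1\{\varepsilon_i^2\le\sqrt M\}$ minus its mean. By (A2), $\|h_i-h_i^\circ\|_2\lesssim G_i^2M^{-1/2}$. Put $Y=[h^\circ]$, and let $\bar Y$ be its sample mean over the trajectories. By (S3) and Lemma 1,

$$\|\Xi-\bar Y\|_2\lesssim\tau/M.$$

We also have $|Y|\lesssim\sqrt M$ and $\|Y\|_2\lesssim\tau$. Expanding the fourth power of a sum of independent centred vectors gives

$$\mathbb E|\bar Y|^4\le\frac{3\|Y\|_2^4}{M^2}+\frac{\mathbb E|Y|^4}{M^3}\lesssim\frac{\tau^2}{M^2}.$$

The inequality $\min(\zeta,\zeta^2)\le4|\bar Y|^2+2|\Xi-\bar Y|$ now proves (S9).

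#### C.3 The fitted parameters

By (S7), any minimizer satisfies

$$|\hat\theta-\theta_M|^2\lesssim\Xi(\theta_M)-\Xi(\hat\theta)\lesssim\zeta\,|\hat\theta-\theta_M|,$$

so $|\hat\theta-\theta_M|\lesssim\zeta$. This argument is deterministic and applies to any $\Xi\in\mathcal H$.

Choose a small constant $\zeta_0$. For $|\Xi|<2\zeta_0$, every minimizer of $\ell+\Xi$ lies inside $\mathcal B$, where the Hessian is at least $I/(4L)$. The minimizer is therefore unique, and we call it $\vartheta(\Xi)$. Let $H(\Xi)$ be the Hessian of $\ell+\Xi$ at that point. The implicit function theorem gives the derivative

$$d\vartheta_\Xi(\eta)=-H(\Xi)^{-1}\nabla\eta(\vartheta(\Xi)),\qquad\eta\in\mathcal H.$$

By the $C^3$ bounds, $\vartheta$, $H^{-1}$ and $d\vartheta$ are $C$-Lipschitz in $\Xi$. Consequently

$$\hat a_i(\Xi)=c^TH(\Xi)^{-1}\nabla g_i(\vartheta(\Xi))$$

is $CG_i$-Lipschitz. Put $a_i^M=\hat a_i(0)$. Section C.1 gives

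$$|a_i^M-a_i|+|g_i(\theta_M)|\lesssim G_i/M. \tag{S10}$$

Let $\mathcal E=\{\zeta\le\zeta_0\}$. By (S9), $\mathbb P(\mathcal E^c)\lesssim M^{-2}$. Let $\tilde\Xi$ be the radial projection of $\Xi$ onto the ball of radius $\zeta_0$, and set

$$q=c^T\{\vartheta(\tilde\Xi)-\theta_M-d\vartheta_0(\tilde\Xi)\}.$$

The Lipschitz bound on $d\vartheta$ gives $|q|\lesssim\min(\zeta,\zeta^2)$ and $|Dq|\lesssim(\zeta+\zeta')|D\Xi|$. By (S8), (S9) and Hölder's inequality,

$$\|q\|_2\lesssim\tau M^{-1},\qquad\|Dq\|_{3/2}\lesssim\tau M^{-3/2}.$$

The linear term is $c^Td\vartheta_0(\Xi)=\bar\psi+[F]$, where $\bar\psi$ is the sample mean of $\psi$ and

$$F_i=a_i(u_i-\bar\varepsilon_i-\mathbb Eu_i)+(a_i^M-a_i)(u_i-\mathbb Eu_i)-a_i^Mg_i(\theta_M)(w_i-\mathbb Ew_i).$$

These variables are centred. Lemmas 1 and 2, with (S10), give $\|[F]\|_2\lesssim\tau M^{-1}$ and $\|D[F]\|_2\lesssim\tau M^{-3/2}$.

Define $W=\sqrt M\,\bar\psi/\sigma$ and $P=\sqrt M([F]+q)/\sigma$. We have shown that

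$$\frac{\sqrt M\,c^T(\hat\theta-\theta_M)}\sigma=W+P\ \text{ on }\mathcal E,\qquad \|P\|_2\lesssim r,\qquad\|DP\|_{3/2}\lesssim\frac r{\sqrt M}. \tag{S11}$$

Outside $\mathcal E$, both $\hat\theta-\theta_M$ and $d\vartheta_0(\Xi)$ are $O(\zeta)$, and $\zeta\lesssim\min(\zeta,\zeta^2)$. Using (S9) once more, we get

$$\|c^T(\hat\theta-\theta_M)-\bar\psi\|_2\lesssim\tau/M.$$

Since $\bar\psi$ has mean zero and variance $\sigma^2/M$, both parts of (6) follow from the triangle inequality.

### D. Error estimation

On $\mathcal E$ we have $\hat h=2NH(\Xi)$. Substitution in (2) gives

$$\sqrt{M\hat\Delta_c}=\bigl|[\hat a(\Xi)U]\bigr|.$$

Define vectors in $\mathbb R^M$ by

$$X=\frac{[ae]}\sigma,\qquad V_1=\frac{[a(U-e)+(a^M-a)U]}\sigma,\qquad V_2=\frac{[(\hat a(\tilde\Xi)-a^M)U]}\sigma,$$

and let $V=V_1+V_2$. Then

$$\sqrt{M\hat\Delta_c}/\sigma=|X+V|\quad\text{on }\mathcal E. \tag{S12}$$

The coordinates of $X$ are $(\psi^{(m)}-\bar\psi)/(\sigma\sqrt{M-1})$, so $|X|^2$ is the sample variance of $\psi/\sigma$. The usual variance bound and the identity (S5) give

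$$\bigl\||X|^2-1\bigr\|_2\lesssim\frac{\kappa^2}{\sqrt M},\qquad \bigl\|D|X|^2\bigr\|_3\lesssim\frac{\kappa^2}M,\qquad \|DX\|_6\lesssim\frac\kappa{\sqrt M}. \tag{S13}$$

The summands of $V_1$ are centred. Lemma 1, (S4) and (S10) give $\|V_1\|_2\lesssim r$ and $\|DV_1\|_2\lesssim r/\sqrt M$.

For $V_2$, the Lipschitz bound on $\hat a_i$ gives

$$\sigma|V_2|\lesssim\min(1,\zeta)\,[G|U|]\lesssim\zeta+\bigl|[G(|U|-\mathbb E|U|)]\bigr|,$$

$$\sigma|DV_2|\lesssim|D\Xi|\,[G|U|]+\zeta'\,[G|DU|].$$

The first right side has $L^2$ norm $O(\tau/\sqrt M)$, by (S8), (S4) and Lemma 1. In the second, bound the first factor of each product in $L^2$ and the other factor in $L^6$. This gives $L^{3/2}$ norm $O(\tau/M)$. Altogether,

$$\|V\|_2\lesssim r,\qquad\|DV\|_{3/2}\lesssim r/\sqrt M. \tag{S14}$$

Since $\bigl||X+V|-1\bigr|\le\bigl||X|^2-1\bigr|+|V|$, equations (S1) and (S12)–(S14) prove (7).

### E. Distribution of the estimated parameters

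We use the following consequence of Theorem 2.1 of Chen and Shao [4]. Let $W=\sum_m\xi_m$, where $\xi_m$ is a centred function of the $m$th of $M$ independent variables and $\mathbb EW^2=1$. Let $B$ be a function of all the variables. Let $B_m$ be such that $(B_m,W-\xi_m)$ is independent of the $m$th variable. Then

$$\sup_x|\mathbb P(W+B\le x)-\Phi(x)|\le6.1\sum_m\mathbb E|\xi_m|^3+\mathbb E|WB|+\sum_m\mathbb E|\xi_m(B-B_m)|. \tag{S15}$$

Take $\xi_m=\psi^{(m)}/(\sigma\sqrt M)$. Then $\|W\|_6\lesssim\kappa$ and $\|DW\|_6\lesssim\kappa/\sqrt M$. On $\mathcal E$, the ratios in (8) and (10) equal

$$Z_\beta=\frac{W+P+\beta}{|X+V|},$$

with $\beta=0$ and $\beta=b$, respectively.

Let $\tilde X$, $\tilde V$ and $\tilde P$ be the radial projections of $X$, $V$ and $P$ onto balls of radii $2$, $1/4$ and $1$. Put

$$A=|X|^2-1+2\tilde X^T\tilde V+|\tilde V|^2,\qquad \omega(t)=\max(1+t,1/16)^{-1/2},$$

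$$B=(W+\beta)(\omega(A)-1)+\tilde P\,\omega(A).$$

Then $Z_\beta=\beta+W+B$ whenever $\mathcal E$ holds, $1/2\le|X|\le2$, $|V|\le1/4$ and $|P|\le1$. By Markov's inequality, these conditions fail with probability at most $C\kappa^2r$.

The projections give

$$|A|\lesssim\bigl||X|^2-1\bigr|+|V|,\qquad |DA|\lesssim\bigl|D|X|^2\bigr|+|DX||V|+|DV|.$$

By (S1), (S13) and (S14), it follows that $\|A\|_2\lesssim\kappa^2r$ and $\|DA\|_{3/2}\lesssim\kappa^2r/\sqrt M$.

The function $\omega$ is bounded and Lipschitz, with $\omega(0)=1$. Therefore

$$\mathbb E|WB|\lesssim(\|W\|_4^2+|\beta|)\|A\|_2+\|P\|_2\lesssim\kappa^4(1+|\beta|)r$$

and

$$|DB|\lesssim|DW||A'|+(1+|\beta|+|W|)|DA|+|DP|.$$

Hölder's inequality and (S11) yield $\|DB\|_{6/5}\lesssim\kappa^3(1+|\beta|)r/\sqrt M$.

Obtain $B_m$ by resampling trajectory $m$. Since $B$ is symmetric in the trajectories, the last sum in (S15) is at most

$$M\|\xi_1\|_6\|DB\|_{6/5}\lesssim\kappa^4(1+|\beta|)r.$$

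The first sum is at most $\kappa^3/\sqrt M$. This proves (8) and (10), and completes the proof of Theorem 1.

For the last part of Theorem 2, pass to a subsequence on which $b$ converges in $[-\infty,\infty]$. By (7) and (8), $|X+V|\to1$ in probability and $Z_0$ is asymptotically standard normal. Since $Z_b=Z_0+b/|X+V|$, the coverage is

$$\Phi(z-b)-\Phi(-z-b)+o(1).$$

The leading term decreases strictly to zero as $|b|$ increases, which proves both assertions. ∎

### F. Sharpness of the bounds

We prove Theorem 3. Let $\xi$ be a unit exponential variable minus one, and let $\eta$ be an independent standard normal variable. With $\delta=1/(t\sqrt M)$, take

$$y=\Bigl(\xi,\ \eta,\ -\frac{\xi+\eta}{\sqrt2}\Bigr),\qquad f(\theta)=\theta J,\qquad J=(1+\delta,1,\sqrt2),$$

together with $\theta^*=0$ and $\Theta=[-1,1]$. For $\delta\le1$, (A1) and (A2) hold with $G_i=2$ and an absolute constant $L$.

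Here $\psi=\delta\xi/|J|^2$, so $\kappa=\|\xi\|_6$ and $\sigma=\delta/|J|^2$. The number $\tau\in[3^{-1/2},1]$ does not depend on $M$. Hence $r\to4\tau t\in[2t,4t]$.

With probability tending to one,

$$\hat\theta=\frac{\sum_iJ_iu_i}{\sum_iJ_i^2w_i},\qquad \sqrt{M\hat\Delta}=\frac{|\sum_iJ_iU_i|}{\sum_iJ_i^2w_i}.$$

Also $\theta_M=\sum_iJ_i\mathbb Eu_i\big/\sum_iJ_i^2\mathbb Ew_i$. For both procedures, Section B gives

$$u_i-\mathbb Eu_i=w_i\bar\varepsilon_i+\gamma_i/M+O_{\mathbb P}(M^{-3/2}).$$

Direct calculation gives $\sum_iJ_i\gamma_i\to1$ and

$$\sum_iJ_iw_i\varepsilon_i^{(m)}=\{(1+\delta)w_1-w_3\}\xi^{(m)}+(w_2-w_3)\eta^{(m)}.$$

By (S3) and the central limit theorem, $\sqrt M(\bar\xi,\bar\eta,w_1-w_3,w_2-w_3)$ converges to a centred Gaussian vector $(\alpha_1,\alpha_2,\beta_1,\beta_2)$ with $\operatorname{Var}\beta_1>0$. Since $\eta$ is uncorrelated with $\xi$, $\xi^2$, $\eta^2$ and $\xi\eta$, the coordinate $\alpha_2$ is independent of the other three.

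It follows that $\sqrt{M\hat\Delta}/\sigma$ and the ratio in (8) converge in law to

$$S_t=\sqrt{(1+t\beta_1)^2+t^2\beta_2^2},\qquad Z^{(t)}=\frac{(1+t\beta_1)\alpha_1+t\beta_2\alpha_2+t}{S_t}.$$

Expand on the event $t|(\beta_1,\beta_2)|\le1/2$, whose complement has probability exponentially small in $t^{-2}$. With remainders measured in $L^2$ on this event,

$$S_t=1+t\beta_1+O(t^2),\qquad Z^{(t)}=\alpha_1+t(1+\beta_2\alpha_2)+O(t^2).$$

The first expansion proves part 2 of the theorem. The second gives

$$\mathbb E\arctan Z^{(t)}=t\,\mathbb E(1+\alpha_1^2)^{-1}+O(t^2).$$

The arctangent has total variation $\pi$ and mean zero under the standard normal law. The left side of (8) therefore has lower limit at least $|\mathbb E\arctan Z^{(t)}|/\pi$, which proves part 1. ∎

### G. Prototype systems

In both examples, each $\varepsilon_i$ is a standardized squared Gaussian variable. Thus (A2) holds with an absolute constant, $\gamma_i=\sqrt8$, and $\mathbb E\varepsilon_i\varepsilon_j=\rho_{ij}^2$. Every polynomial $p$ of degree at most two in Gaussian variables satisfies $\|p\|_6\le5\|p\|_2$ [11, Chapter 5]. Hence $\kappa\le5$.

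#### G.1 Amplitude fits for Gaussian processes

Choose units with $\theta^*=1$ and take $\Theta=[1/2,2]$. The cost is a convex quadratic, so on $\mathcal E$ the fit agrees with the unconstrained fit. Bounds (7), (8) and (10) thus hold for the latter too.

We have $g_i=(\theta-1)/\sqrt2$, so we may take $G_i=1$. Also $a_i=\sqrt2$ and $\sigma^2=2N^{-2}\sum_{i,j}\rho_{ij}^2$.

A centred function of $x(T_i)^2$ has a Hermite expansion containing only even degrees of at least two. Normalized Hermite polynomials of degree $k$ at times $T_i$ and $T_j$ have correlation $\rho_{ij}^k$, and different degrees are uncorrelated. By the Cauchy–Schwarz inequality, the functions in (4) therefore satisfy $\mathbb E\langle h_i,h_j\rangle\le\rho_{ij}^2$. Equality holds for $h_i=\varepsilon_i$. Thus

$$\tau^2=N^{-2}\sum_{i,j}\rho_{ij}^2=\sigma^2/2.$$

Since $[a\gamma]=4$, equation (9) gives (11). The entries of Table 1 follow by summing $\rho_{ij}^2=\min(T_i,T_j)/\max(T_i,T_j)$ for Brownian motion and $\rho_{ij}^2=\rho^{2|i-j|}$ for the Ornstein–Uhlenbeck process.

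#### G.2 Power-law fits for fractional Brownian motion

Here $0<\theta_2^*<2$, and constants may depend on $\theta^*$ and $\Theta$. We have

$$g_i=\frac{e^{\lambda_i}-1}{\sqrt2},\qquad \lambda_i=\log(\theta_1/\theta_1^*)+(\theta_2-\theta_2^*)\log T_i .$$

We may take $G_i=CT_i^{-1/3}$, for which $[G^2]$ is bounded uniformly in $N$. When $T_i\ge1/4$, we have $|g_i|\ge|\lambda_i|/C$. For $N\ge2$, each of the intervals $[1/4,1/2]$ and $[3/4,1]$ contains at least $N/8$ sampling times. This gives the lower bound in (A1).

It remains to bound $\sigma$ below. We have $a_i=\alpha+\beta\log T_i$, with $\alpha^2+\beta^2$ bounded below, and

$$\sigma^2=N^{-2}\sum_{i,j}a_ia_j\rho_{ij}^2.$$

For each $N\ge2$ this quadratic form in $(\alpha,\beta)$ is positive definite, by the Schur product theorem. As $N\to\infty$ it converges to

$$\int_0^1\!\!\int_0^1(\alpha+\beta\log s)(\alpha+\beta\log t)\,\rho(s,t)^2\,ds\,dt .$$

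In logarithmic time, $\rho^2$ is a stationary covariance with exponential decay. Its spectral density is analytic and not identically zero, and hence positive almost everywhere. By Plancherel's theorem the limiting form is also positive definite.

Therefore $\sigma$ is bounded below uniformly in $N$. Both $r$ and $b$ are $O(M^{-1/2})$, and (10) gives the stated coverage error.

## References

1. Fogelmark, K., Lomholt, M. A., Irbäck, A. & Ambjörnsson, T. Fitting a function to time-dependent ensemble averaged data. arXiv:1805.03057 (2018).
2. Huber, P. J. The behavior of maximum likelihood estimates under nonstandard conditions. *Proceedings of the Fifth Berkeley Symposium* **1**, 221–233 (1967).
3. Hansen, L. P. Large sample properties of generalized method of moments estimators. *Econometrica* **50**, 1029–1054 (1982).
4. Chen, L. H. Y. & Shao, Q.-M. Normal approximation for nonlinear statistics using a concentration inequality approach. *Bernoulli* **13**, 581–599 (2007).
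5. Pinelis, I. & Molzon, R. Optimal-order bounds on the rate of convergence to normality in the multivariate delta method. *Electronic Journal of Statistics* **10**, 1001–1063 (2016).
6. Carroll, R. J. & Cline, D. B. H. An asymptotic theory for weighted least-squares with weights estimated by replication. *Biometrika* **75**, 35–43 (1988).
7. Altonji, J. G. & Segal, L. M. Small-sample bias in GMM estimation of covariance structures. *Journal of Business & Economic Statistics* **14**, 353–366 (1996).
8. Kézdi, G., Hahn, J. & Solon, G. Jackknife minimum distance estimation. *Economics Letters* **76**, 35–45 (2002).
9. Cheng, X., Sánchez-Becerra, A. & Shephard, A. How to weight in moments matching: a new approach and applications to earnings dynamics. cemmap Working Paper CWP13/23 (2023).
10. Witsenhausen, H. S. On sequences of pairs of dependent random variables. *SIAM Journal on Applied Mathematics* **28**, 100–113 (1975).
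11. Janson, S. *Gaussian Hilbert Spaces* (Cambridge University Press, 1997).
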